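# The Complexity of Learning an Agent State from Rewards in Non-Markovian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent in a non-Markovian decision process (NMDP) must learn what to remember as well as how to act. Policy gradient methods train both from the return, but their guarantees stop at stationary points. We determine when the global optimum can be found efficiently. We assume that some unknown agent state dynamics with few states is sufficient for the task, and that a restart distribution reaches each of its states. The answer depends on the meaning of "sufficient". If the state predicts rewards and observations, a natural policy gradient method with restarts reaches the best history-dependent policy in polynomial time. If it predicts only rewards and its own successor, no method based on rollouts and restarts is efficient unless RSA can be inverted. With a simulator that can be set to any history, however, polynomial time suffices, no matter how complex the observations are. If the state determines only the optimal action values, the complexity at horizon $H$ is $2^{\Theta(H)}$ with restarts and $2^{\Theta(\sqrt H)}$ with such a simulator. Both lower bounds hold with three agent states. Under discounting the polynomial guarantees persist, while the last problem becomes exponential in the effective horizon.

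## 1 Introduction

Much of reinforcement learning (RL) theory assumes that the agent is handed a Markov state. In dialogue, maintenance or treatment planning, it receives a stream of observations and must build a state for itself. Agent State-Markov (ASM) policies express this directly: an agent state dynamics updates a finite memory, and a control policy acts on that memory.

Kar et al. (2026) train both components by gradient ascent on the return, arguing that prediction of observations is an unnecessary detour. They prove convergence to stationary points and ask under which conditions policy gradient methods for NMDPs reach a globally optimal policy. A broader question lies behind theirs. The appeal of an agent state is that a small memory can serve in a very complicated environment (Dong et al., 2022). *If such a memory exists, can it be learned at a cost that depends on its size and not on the environment?*

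Some help with exploration is necessary, because a combination lock needs only two agent states. As in the Markovian theory, we assume a restart distribution that reaches every state. We then answer the question at each level of the standard hierarchy of state abstractions (Li et al., 2006; Ni et al., 2024).

### 1.1 Main contributions

The table gives the cost of finding a near-optimal policy. *Restart access* permits rollouts from any history already produced. *Generative access* permits rollouts from any history. The exponential entries are for fixed alphabets, fixed accuracy and polynomial coverage.

| The unknown agent state determines | Restart access | Generative access |
|---|---|---|
| rewards and the law of the next observation | polynomial, by policy gradient (Thm. 1) | polynomial |
| rewards and the law of the next state | as hard as inverting RSA (Thm. 4a) | polynomial (Thm. 2) |
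| the optimal action values | $2^{\Theta(H)}$ (Thm. 4b) | $2^{\Theta(\sqrt H)}$ (Thms. 3, 5) |
| an optimal action | $2^{\Theta(H)}$ | $2^{\Theta(H)}$ |

The last row is the familiar combination lock.

**Global convergence of policy gradient with learned memory.** We restart each agent state from its own saved history. Natural policy gradient then learns the dynamics and the control policy jointly, at rate $O(1/\sqrt K)$ to the global optimum. No observability, mixing or distinguishability parameter appears. The first column shows that no rollout-based method extends this guarantee to the weaker notions of state.

**Polynomial-time learning of information states.** With generative access, we find a near-optimal policy with at most $n$ states whenever an $n$-state information state exists. The observation process is otherwise arbitrary, and the algorithm only averages rewards and values. The guarantee extends to approximate information states.

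**The exact price of value-based memory.** A state that determines $Q^\star$ supports polynomial learning when it is given. We show that finding it costs $2^{\Theta(\sqrt H)}$. For approximate states we obtain a matching trade-off: with $2^{\Theta(L)}$ simulator calls, the approximation error is amplified by $2^{\Theta(H/L)}$.

### 1.2 Related work

Gradient training of finite-state controllers goes back to Meuleau et al. (1999). Global guarantees are known for MDPs (Kakade and Langford, 2002; Agarwal et al., 2021) and for prescribed memories, up to an inference error (Cayci et al., 2024). Dong et al. (2019, 2022) obtain polynomial regret from a *given* state that approximately determines $Q^\star$. Subramanian et al. (2022) bound the loss of a *given* approximate information state. Velicheti et al. (2026) optimize the state kernel and prove stationarity, as well as asymptotic optimality over mixtures of supplied kernels.

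Guarantees for learned memory mostly rely on modelling observations. They require observability in POMDPs (Liu et al., 2022; Golowich et al., 2022) or distinguishability in regular decision processes (Ronca and De Giacomo, 2021). Active automata learning has been applied to observation models and reward automata (Tappler et al., 2019; Gaon and Brafman, 2020). Resets are studied by Mhammedi et al. (2024) and Krishnamurthy et al. (2025). Their coverage conditions concern the Markov state of the environment, whereas ours concerns only the small agent state.

The closest result to our $2^{\Theta(\sqrt H)}$ bound is that of Li (2026), who finds the same exponent for policy realizability under pushforward concentrability. We borrow his use of blocks and of successive locks with shrinking prizes; geometrically shrinking values also appear in Weisz et al. (2021). His lower bound hides information by averaging over resets. Ours must survive repeated calls at arbitrary histories while keeping $Q^\star$ a function of three states.

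Other tools are also borrowed. Attaching controller nodes to sampled situations comes from point-based planning (Pineau et al., 2003; Bai et al., 2010), and running an experts algorithm at each state comes from Even-Dar et al. (2009). Angluin (1981) learns automata from one representative per state. Settling a disagreement by one local check is the idea of refereed games (Feige and Kilian, 1997). Our cryptographic reduction uses the masking of Kilian (1988).

**Notation.** $[N]=\{1,\dots,N\}$, $\|\cdot\|$ is the maximum norm, and $\mathrm{TV}$ is total variation distance. $\tilde O$ hides logarithmic factors.

## 2 Episodic non-Markovian decision process

Let $\mathcal O$ and $\mathcal A$ be finite, with $|\mathcal A|\ge2$, and put $\Sigma=\mathcal A\times\mathcal O$. We take the first observation to be fixed, at the cost of one extra step. A history at time $t$ is then a string $h\in\Sigma^{t-1}$.

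For every history $h$ at time $t\le H$ and every action $a$, the NMDP specifies a law $p(\cdot\mid h,a)$ for the next observation and a reward in $[0,1]$ with mean $r(h,a)$. Both may depend on $h$ arbitrarily. Let $V^\star$ and $Q^\star$ be the optimal value functions over history-dependent policies, and let $J^\star=V^\star(\emptyset)$. The *loss* of a policy $\pi$ with expected return $J(\pi)$ is $J^\star-J(\pi)$.

A simulator call at $(h,a)$ returns a fresh reward and observation. The learner can also draw histories at time $t$ from a restart distribution $\mu_t$.

- Under **restart access**, calls are allowed at the empty history and at any history previously drawn or generated. This includes on-policy sampling, exploring starts and branching rollouts.
- Under **generative access**, calls are allowed at every history, as when an arbitrary transcript is fed to a dialogue simulator.

If all observation probabilities are at least $p_{\min}$, rejection sampling implements a generative call with $O(H/p_{\min})$ restart calls in expectation.

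### 2.1 Agent state and ASM policies

An ASM policy starts in a fixed state, draws $A_t\sim\phi_t(\cdot\mid S_t)$, and updates $S_{t+1}\sim\nu_t(\cdot\mid S_t,A_t,O_{t+1})$. We write $V^\pi(h,j)$ for its expected remaining return when the environment is at $h$ and the agent state is $j$.

Our assumptions concern a deterministic agent state dynamics $x$ that is *unknown to the learner*. It maps histories to states, and $x(h\sigma)$ is a function of the time, $x(h)$ and $\sigma$. Let $n$ be the largest number of states it takes at one time. Write $h\equiv h'$ when the two histories have the same time and state. Then $h\equiv h'$ implies $h\omega\equiv h'\omega$ for every string $\omega$.

**Definition 1.** We name three conditions on $x$, each required for all $h\equiv h'$ and all $a$.

1. $x$ is **$\zeta$-ideal** if $|r(h,a)-r(h',a)|+H\,\mathrm{TV}\big(p(\cdot\mid h,a),p(\cdot\mid h',a)\big)\le\zeta$.
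2. $x$ is a **$\zeta$-information state** if the same holds with the law of the next agent state in place of $p$.
3. $x$ is **$\zeta$-value-sufficient** if $|Q^\star(h,a)-Q^\star(h',a)|\le\zeta$.

These follow Kar et al. (2026), Subramanian et al. (2022) and Dong et al. (2022), respectively. For $\zeta=0$, each condition implies the next. In a dialogue, an ideal state must predict the user's wording, while an information state need only predict how the user's intent evolves.

**Assumption 1 (Coverage).** Every state that $x$ takes at time $t$ has probability at least $1/C$ under $\mu_t$.

In particular $n\le C$. Our algorithms draw $N=\lceil C\log(2CH/\delta)\rceil$ histories $h_t^1,\dots,h_t^N$ from each $\mu_t$. We call them **anchors**. With probability at least $1-nHe^{-N/C}\ge1-\delta/2$,

$$\text{every history is equivalent to some anchor.}\tag{1}$$

The learner is not told which histories are equivalent.

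### 2.2 Anchored policy gradient for episodic NMDPs

Under ordinary policy gradient, an agent state is trained on whichever histories are routed to it. States that receive the same mixture learn the same behavior, and then the routing has no reason to change. We remove this circularity by training state $i$ only on its own anchor.

Take $[N]$ as the agent state space. Let $\phi_t(\cdot\mid i)$ and $\nu_t(\cdot\mid i,a,o)$ be tabular softmax distributions with logits $\theta_t(a\mid i)$ and $\theta_t(j\mid i,a,o)$.

> **Algorithm 1: Anchored policy gradient**
>
> Draw the anchors and set all logits to zero. For $k=1,\dots,K$, let $\pi_k=(\phi,\nu)$ be the current policy. Using $\pi_k$ throughout, do the following for every $t$, $i$ and $a$.
>
> 1. Call the simulator at $(h_t^i,a)$ to obtain $(R,O)$.
> 2. For each $j\in[N]$, run $\pi_k$ from history $h_t^iaO$ and agent state $j$. Let $G_j$ be the return, with $G_j=0$ if $t=H$.
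> 3. Add $\alpha G_j$ to $\theta_t(j\mid i,a,O)$ for each $j$. Add $\alpha\big(R+\sum_j\nu_t(j\mid i,a,O)G_j\big)$ to $\theta_t(a\mid i)$.

In expectation, each softmax row of state $i$ moves along the natural gradient of $V^{\pi}(h_t^i,i)$, up to a positive factor. Only restart access is used.

#### 2.2.1 Convergence guarantees

**Theorem 1 (Global convergence).** *Let $x$ be $\zeta$-ideal and let Assumption 1 hold. Put $\Gamma=\log|\mathcal A|+|\mathcal O|\log N$ and $\alpha=(2/H)\sqrt{\Gamma/K}$. With probability at least $1-\delta$ over the anchors,*

$$\frac1K\sum_{k=1}^K\mathbb E\big[J^\star-J(\pi_k)\big]\le H^2\sqrt{\Gamma/K}+2H^2\zeta .$$

The proof is in Appendix A.1. An iteration takes $O(H^2N^2|\mathcal A|)$ calls. For $\zeta=0$, a uniformly chosen iterate therefore has expected loss at most $\varepsilon$ after $\tilde O(H^6C^2|\mathcal A||\mathcal O|/\varepsilon^2)$ calls.

### 2.3 Anchored value iteration for episodic NMDPs

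Without an ideal state, the return of an imperfect policy can differ between equivalent histories. A successor that works well from one anchor may then fail elsewhere. We therefore select successors by a different test. When two candidates predict different action values, we go to the *last* place where they disagree and perform one Bellman backup. They agree beyond that place, so the backup refutes at least one of them.

Fix a block length $L\le H$, put $m=\lceil H/L\rceil$, and pad the episode to $mL$ steps with zero rewards. Histories of length $(b-1)L$ are at *level* $b$. In this algorithm, $h_b^i$ denotes the $i$-th anchor at level $b$.

A *table* is a vector $y(\omega,a)$ indexed by actions and by strings with $|\omega|<L$. For example, $Q^\star[g]$ is the table with entries $Q^\star(g\omega,a)$. Given tables $(y_u)_{u\in\Sigma^L}$, let $B_g(y_\bullet)$ be the table obtained by $L$ steps of backward induction below $g$, with terminal values $\max_a y_u(\emptyset,a)$. Thus $Q^\star[g]=B_g(Q^\star[g\bullet])$.

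Given an accuracy $\kappa\in(0,1)$, let $\hat B_g$ be the same operation with each expectation replaced by an average of $\tilde O(H^2L^2/\kappa^2)$ fresh calls. Both $B_g$ and $\hat B_g$ are nonexpansive in the maximum norm.

The algorithm builds one *node* per anchor. A node stores a table and one successor for each block $u\in\Sigma^L$. Level $m+1$ has a single node with the zero table. For a string $w$ of blocks, $y(j,w)$ is the table reached from node $j$ by following $w$. There are two settings for the tolerances $e_{b,c}$ and the rounding maps $\rho_c$.

- **Setting I (information states).** Here $L=1$ and $e_{b,c}=0$. Let $v_1,\dots,v_N$ be the unrounded tables at level $c$. For each action $a$, form the union of the intervals $[v_i(a)-3\kappa,\,v_i(a)+3\kappa]$. The map $\rho_c$ sends an entry in this union to the smallest $v_i(a)$ in its connected component. It leaves other entries unchanged.
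- **Setting V (value-sufficient states).** Here $e_{b,c}=2\kappa\,9^{m-b}\,2^{m-c}$ and $\rho_c$ is the identity.

> **Algorithm 2: Anchored value iteration**
>
> **Match$(g)$**, for $g$ at level $b$. Start with all level-$b$ nodes as candidates. Say that $j$ and $j'$ *disagree* at a string $w$ ending at level $c$ if $\|y(j,w)-y(j',w)\|>8e_{b,c}$. While two candidates $j,j'$ disagree somewhere:
>
> 1. Choose a longest $w$ at which they disagree, and sample one operator $\hat B_{gw}$.
> 2. Remove each $k\in\{j,j'\}$ with $\big\|y(k,w)-\rho_c\big(\hat B_{gw}(y(k,w\bullet))\big)\big\|>2e_{b,c}$.
>
> Return any remaining candidate.
>
> **Main loop.** For $b=m,\dots,1$:
>
> 1. For each $i$ and $u$, make Match$(h_b^iu)$ the $u$-successor of node $i$.
> 2. For each $i$, compute $v_i=\hat B_{h_b^i}(y(i,\bullet))$.
> 3. Give node $i$ the table $\rho_b(v_i)$.
>
> **Output.** Merge similar states as in Appendix A.2, and act greedily on the tables.

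A longest disagreement is found by searching the graph whose vertices are pairs of nodes.

#### 2.3.1 Convergence guarantees

**Theorem 2 (Information states).** *Let $x$ be a $\zeta$-information state, let Assumption 1 hold, and let $\kappa\ge\zeta$. With generative access and probability at least $1-\delta$, Algorithm 2 in Setting I returns an ASM policy with at most $n$ states and loss at most $20nH\kappa$. It makes $\tilde O(C^2H^3|\mathcal A|^2|\mathcal O|/\kappa^2)$ calls and runs in polynomial time.*

Planning with a known $\zeta$-information state has loss $O(H\zeta)$ (Subramanian et al., 2022). Learning the state therefore costs a factor $O(n)$ in this guarantee.

**Theorem 3 (Value-sufficient states).** *Let $x$ be $\zeta$-value-sufficient, let Assumption 1 hold, and let $\kappa\ge\zeta$. With generative access and probability at least $1-\delta$, Algorithm 2 in Setting V returns an ASM policy with at most $n$ states and loss at most*

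$$H^2\,18^{\lceil H/L\rceil}\,\kappa .$$

*Its running time is polynomial in $C$, $H$, $|\Sigma|^L$, $1/\kappa$ and $\log(1/\delta)$. In particular, for $\zeta=0$, loss $\varepsilon$ is attained in time*

$$2^{O(\sqrt{H\log|\Sigma|})}\cdot\mathrm{poly}\big(C,|\Sigma|,1/\varepsilon,\log(1/\delta)\big).$$

Both proofs are in Appendix A.2.

### 2.4 Lower bounds

In the following results, $\mu_t$ is the law of the history under uniformly random actions. Calls used to draw restarts count toward the total.

**Theorem 4 (Restart access).**

*(a) Suppose an algorithm with restart access runs in time $\mathrm{poly}(C,H,|\Sigma|)$ and returns an efficiently executable policy of expected loss at most $1/4$, whenever a $0$-information state satisfies Assumption 1. Then RSA can be inverted in randomized polynomial time.*

*(b) There is a family of NMDPs with two actions and five observations, each having a $0$-value-sufficient dynamics with $n=3$ and $C=6H$, with the following property. Every algorithm with restart access and at most $2^H/4$ calls has expected loss at least $1/8$ on some member.*

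**Theorem 5 (Generative access).** *Let $L\ge1$ and $m=\lfloor(H-1)/(L+1)\rfloor\ge6$. Consider NMDPs with five observations and a $\zeta$-value-sufficient dynamics with $n=3$ and $C=6H$.*

*(a) For $\zeta=0$, every algorithm with at most $\frac14\min\{|\mathcal A|^L,2^{m-2}\}$ calls has expected loss at least $1/8$ on some such NMDP.*

*(b) For $0<\zeta\le2^{2-m}$, every algorithm with at most $\frac14|\mathcal A|^L$ calls has expected loss at least $2^{m-6}\zeta$ on some such NMDP.*

For $|\mathcal A|\le2^H$, taking $L=\lceil\sqrt{H/\log_2|\mathcal A|}\rceil$ in (a) gives $2^{\Omega(\sqrt{H\log|\mathcal A|})}$ calls. This matches Theorem 3 up to the constant in the exponent. By (b), a polynomial-time learner with a fixed number of actions must amplify $\zeta$ by $2^{\Omega(H/\log H)}$.

The construction is a sequence of locks in which each prize equals the value of all later ones. After certain rare observations, an agent that fails a lock is *bought out*: it is paid the prize and excluded from later locks. A buy-out preserves $Q^\star$, yet it looks exactly like success. The proofs are in Appendix A.3.

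The remaining table entries are standard. Treating histories as MDP states gives the $2^{O(H)}$ upper bounds. In a plain combination lock, the correct open-loop policy is optimal at every history and has one state, which gives the last row.

## 3 Infinite-horizon discounted non-Markovian decision process

Let $\gamma\in(0,1)$, and now write $H=1/(1-\gamma)$. The dynamics $x$ is stationary, so equivalent histories may have different lengths. Assumption 1 refers to a single distribution $\mu$ on finite histories. We use one set of anchors, to which we add the empty history, and $N$ counts them all.

**Theorem 6 (Discounted NMDPs).**

*(a) Theorem 1 holds for stationary ASM policies, using the discounted estimates of Appendix B.*

*(b) Let $x$ be a $\zeta$-information state satisfying Assumption 1, and let $\kappa\ge\zeta$. With generative access and probability at least $1-\delta$, one can find a stationary ASM policy with at most $n$ states and loss at most $22nH^2\kappa$. The time is polynomial in $C$, $H$, $|\Sigma|$, $1/\kappa$ and $\log(1/\delta)$.*

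*(c) Let $H\ge8$. There is a family of NMDPs with two actions and five observations, each having a $0$-value-sufficient dynamics with $n\le H$ and $C\le H^2$, with the following property. Every algorithm with generative access and at most $2^{\lfloor H/4\rfloor-3}$ calls has expected loss at least $1/8$ on some member.*

For fixed alphabets and accuracy, truncation solves every discounted NMDP with $2^{O(H\log H)}$ calls. Part (c) shows that an unknown value-sufficient state saves at most a logarithmic factor in this exponent.

## 4 Conclusion

Rewards are enough to learn a globally optimal memory in polynomial time, provided that a small memory exists which predicts rewards and its own successor. If it also predicts observations, policy gradient with anchored restarts succeeds. Otherwise rollouts alone are insufficient in general, and we use histories chosen by the learner. If the memory only represents optimal values, no polynomial algorithm exists, even with this stronger access.

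Our results do not show that the unmodified algorithm of Kar et al. (2026) converges globally. They need restarts, coverage of every agent state, and approximation errors that are uniform over histories. Whether Theorem 2 holds when only the states visited by an optimal policy are covered remains open.

## Appendix A. Results related to episodic NMDPs

Throughout Appendices A.1 and A.2, we condition on the event (1).

### A.1 Convergence of anchored policy gradient

**Proof of Theorem 1.** Fix a continuation policy that sees only future symbols. Its values from $h\equiv h'$ differ by at most $H\zeta$. Indeed, values lie in $[0,H]$ and equal symbols lead to equivalent histories, so each step of backward induction adds at most $\zeta$. This applies to $V^\pi(\cdot,j)$ and, by maximizing, to $V^\star$.

Fix an anchor $h=h_t^i$ and an optimal action $a^\star$ there. For each $o$, put $g_o=ha^\star o$ and choose $j_o$ with $h_{t+1}^{j_o}\equiv g_o$. Write $V_k=V^{\pi_k}$, let $\phi_k,\nu_k$ be the time-$t$ components of $\pi_k$, and define

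$$Q_k(a)=r(h,a)+\sum_op(o\mid h,a)\sum_j\nu_k(j\mid i,a,o)V_k(hao,j).$$

With $p_o=p(o\mid h,a^\star)$, we have the identity

$$
\begin{aligned}
V^\star(h)-V_k(h,i)={}&Q_k(a^\star)-\sum_a\phi_k(a\mid i)Q_k(a)\\
&+\sum_op_o\Big[V_k(g_o,j_o)-\sum_j\nu_k(j\mid i,a^\star,o)V_k(g_o,j)\Big]\\
&+\sum_op_o\big[V^\star(g_o)-V_k(g_o,j_o)\big].
\end{aligned}\tag{2}
$$

The last two lines vanish for $t=H$.

Exponential weights with $d$ experts, stepsize $\alpha$ and $T$ arbitrary gain vectors in $[0,H]^d$ has regret at most $(\log d)/\alpha+\alpha H^2T/8$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

The row $\phi(\cdot\mid i)$ runs this algorithm with gains of conditional mean $Q_k$. The row $\nu(\cdot\mid i,a^\star,o)$ runs it on the iterations where $O=o$, with gains of conditional mean $V_k(g_o,\cdot)$. Those iterations occur with probability $p_o$, and their numbers sum to $K$ over $o$. Hence the first two lines of (2), summed over $k$, have expectation at most

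$$\Gamma/\alpha+\alpha H^2K/4=H\sqrt{\Gamma K}.$$

In the third line, replacing $g_o$ by $h_{t+1}^{j_o}$ costs at most $2H\zeta$. Let

$$D_t=\max_i\frac1K\sum_k\mathbb E\big[V^\star(h_t^i)-V_k(h_t^i,i)\big].$$

We have shown that $D_t\le H\sqrt{\Gamma/K}+2H\zeta+D_{t+1}$, with $D_{H+1}=0$. The anchors at time $1$ are the empty history, so the resulting bound on $D_1$ is the theorem. ∎

### A.2 Convergence of anchored value iteration

**Lemma 1.** *Each pass of Match removes a candidate. If $j^\star$ is never removed, the returned node $j$ satisfies $\|y(j,w)-y(j^\star,w)\|\le8e_{b,c}$ for every $w$ ending at any level $c$.*

*Proof.* Since $w$ is a longest disagreement, the two nodes' tables at each $wu$ are within $8e_{b,c+1}$.

In Setting I these tables are equal. The two rounded backups are then equal, and at most one of the two different tables at $w$ can match them.

In Setting V the backups are within $8e_{b,c+1}=4e_{b,c}$. If neither node were removed, their tables at $w$ would be within $(2+4+2)e_{b,c}$, a contradiction.

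The second claim is the stopping rule. ∎

There are therefore $O(mN^2|\Sigma|^L)$ backups. Within a backup, compute the averages from the deepest histories upward. Given the later averages, each one is a mean of independent variables in $[0,H]$. By Hoeffding's inequality and a union bound, with probability $1-\delta/2$ all of them are within $\kappa/L$ of their means. On this event, which we now assume, *every evaluation of $\hat B_g$ is within $\kappa$ of $B_g$ on the same input*.

**The output step.** The nodes form a deterministic machine that starts at a fixed level-1 node. Its state is the current node together with the symbols read in the current block. Let $F_s(\omega,a)$ be the table entry for $a$ that it displays after reading $\omega$ from state $s$.

At each time, retain a maximal set of reachable states whose functions $F_s$ are pairwise more than $3e_{1,1}$ apart. Redirect each transition to a retained state within $3e_{1,1}$ of its original target. These distances are computed by searching pairs of states. Each redirection changes all later predictions by at most $3e_{1,1}$, so the prediction at any history changes by at most $3(H-1)e_{1,1}$.

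**Proof of Theorem 2.** By backward induction, we construct vectors $\bar Q(h)\in[0,H-t+1]^{\mathcal A}$ that depend only on the time $t$ and the state $x(h)$. They have three properties.

1. If $h\equiv h_t^i$, then $y(i,w)=\bar Q(hw)$ for all $w$.
2. The map $\rho_t$ sends every vector within $\kappa$ of $B_h(\bar Q(h\bullet))$ to $\bar Q(h)$.
3. $\|\bar Q(h)-B_h(\bar Q(h\bullet))\|\le10n\kappa$.

Set $\bar Q=0$ at time $H+1$, and suppose the properties hold after time $t$. Consider Match$(g)$ at time $t+1$, and let $j^\star$ be a node whose anchor is equivalent to $g$. By properties 1 and 2, $j^\star$ passes every test. By Lemma 1, the returned node has the same predictions as $j^\star$. This proves property 1 at time $t$ for nonempty $w$. It also shows that $v_i$ is within $\kappa$ of $B_{h_t^i}(\bar Q(h_t^i\bullet))$.

Fix an action $a$ and an equivalence class at time $t$. The entry $B_h(\bar Q(h\bullet))(a)$ is $r(h,a)$ plus the mean of a $[0,H]$-valued function of the next agent state. It therefore varies by at most $\zeta\le\kappa$ over the class.

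All numbers within $\kappa$ of these entries lie in one interval of length $3\kappa$. This interval contains $v_i(a)$ for every anchor of the class, so it lies inside one component used by $\rho_t$. Define $\bar Q(h)(a)$ to be the value assigned to that component. It is an empirical backup, and so lies in the required range. This gives property 2 and completes property 1.

The rounding intervals from one class cover length at most $9\kappa$. Every component thus has length at most $9n\kappa$, which gives property 3.

Let $\pi$ be greedy for $\bar Q$. By property 3 and backward induction, both $Q^\star$ and $Q^\pi$ are within $10nH\kappa$ of $\bar Q$. The loss is at most $20nH\kappa$.

Finally, $e_{1,1}=0$, so the output step changes no prediction. By property 1, equivalent histories lead to states with equal $F_s$. At most $n$ states are retained. ∎

**Proof of Theorem 3.** We prove by backward induction on $b$ that

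$$\|y(i,w)-Q^\star[hw]\|\le e_{b,c}\quad\text{whenever }h\equiv h_b^i\text{ and }w\text{ ends at level }c\le m.\tag{3}$$

At level $m$ the error is at most $\kappa+\zeta\le2\kappa=e_{m,m}$.

Suppose (3) holds at level $b+1$. In Match$(g)$ at that level, let $j^\star$ have an anchor equivalent to $g$. Since $Q^\star[gw]=B_{gw}(Q^\star[gw\bullet])$, its residual in a test at level $c$ is at most

$$e_{b+1,c}+e_{b+1,c+1}+\kappa\le2e_{b+1,c}.$$

It is therefore never removed. By Lemma 1, the returned node has error at most $9e_{b+1,c}=e_{b,c}$ from every history equivalent to $g$. This proves (3) for nonempty $w$. For empty $w$, the error is at most $e_{b,b+1}+\kappa+\zeta\le e_{b,b}$.

Put $e=e_{1,1}=2\kappa\,18^{m-1}$. By (3), the machine predicts $Q^\star$ within $e$ at every history. Equivalent histories lead to states whose functions $F_s$ are within $2e+\zeta\le3e$. Hence at most $n$ states are retained at each time.

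After redirection the error is at most $3He$. A greedy action then loses at most $6He$ per step, for a total of $6H^2e\le H^218^m\kappa$.

For the last statement, take $L=\lceil\sqrt{H/\log_2|\Sigma|}\rceil$ and $\kappa=\varepsilon/(H^218^m)$. ∎

### A.3 Lower bounds

**Proof of Theorem 4(a).** We use the following result of Kearns and Valiant (1994). Suppose that, for every $k$-state deterministic automaton and every distribution on $\{0,1\}^\ell$, one can predict the label of a fresh string with constant advantage over guessing, using random labelled examples and time $\mathrm{poly}(k,\ell)$. Then RSA can be inverted in randomized polynomial time.

Take such an automaton, with states $\mathbb Z_k$ for $k\ge2$, start state $0$, transition map $D$ and acceptance indicator $f$. Put $d=k+\ell$. For each index $I\in\{0,1\}^d$, draw an independent example $w(I)$.

Define an NMDP with binary actions and observations $(c,u,v)\in\{0,1\}\times\mathbb Z_k^2$. In phases 2 and 3 below, the environment sets $u$ to the last coordinate of the previous observation.

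1. For $d$ steps it emits $(c,0,0)$ with $c$ uniform. These bits form $I$, and $x$ stays at $0$.
2. For $j=1,\dots,\ell$ it emits $(w_j(I),u,v)$ with $v$ uniform. The update on $(c,u,v)$ is $x\leftarrow D(x-u,c)+v$.
3. It emits $(c,u,0)$ with $c$ uniform. The update is $x\leftarrow f(x-u)\oplus c$.
4. The last action earns $\mathbf 1\{a=x\}$. All other rewards are zero.

Given any history, the next state is constant, uniform on $\mathbb Z_k$, or uniform on $\{0,1\}$, according to the phase. So $x$ is a $0$-information state, $C=k$ and $J^\star=1$. On histories of positive probability the masks cancel, and the final state is the label of $w(I)$ plus $c$ modulo 2.

Restart access only visits histories of positive probability. We can therefore simulate it by requesting one labelled example whenever a new index appears. To classify a fresh string, run the returned policy on it with a fresh index and fresh masks, and answer $a\oplus c$.

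If the learner takes time $T$, it sees at most $T$ indices. The examples at all other indices are independent of its output. The expected prediction accuracy is thus at least $3/4-T2^{-d}$, which exceeds $2/3$ for large $d$. Repetition and validation give a constant advantage with high probability. ∎

The other bounds hide a uniformly random key $z\in\mathcal A^L$. Let $\mathrm{err}(\pi,z)$ be the probability that $\pi$ fails to begin with $z$ when all its observations are $0$.

**Lemma 2.** *Suppose there is a reference simulator, independent of $z$, such that every permitted call is of one of two kinds.*

- *It names one key, and is answered as by the reference unless that key is $z$.*
- *Its answer can be coupled with the reference answer except with probability $\eta$.*

*Then the output $\pi$ of an algorithm with $T$ calls satisfies*

$$\mathbb E\,\mathrm{err}(\pi,z)\ge\tfrac12-T\max\{|\mathcal A|^{-L},\eta\}.$$

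*Proof.* Run the algorithm on the reference. Its calls and output are independent of $z$, so its expected error is $1-|\mathcal A|^{-L}\ge1/2$. A union bound over the calls bounds the probability that the true run differs. ∎

All remaining constructions have two ordinary observations, $0$ and $1$, and three *jump* observations. At every step a uniformly chosen jump is emitted with probability $\lambda$, and otherwise an ordinary observation is emitted. Each jump names one of three states and sets $x$ to it. In the episodic case we take $\lambda=1/(2H)$ and $\beta=1-\lambda$. Then $C=6H$ and $\beta^H\ge1/2$.

We also use the standard identity

$$J^\star-J(\pi)=\mathbb E_\pi\sum_t\gamma^{t-1}\big(V^\star(h_t)-Q^\star(h_t,A_t)\big),\tag{4}$$

with $\gamma=1$ in the episodic case.

**Proof of Theorem 4(b).** Let $L=H$. The states are $0$, $1$ and $\mathsf{dead}$, and the initial state is $z_1$. At time $t$, action $a=x$ followed by observation $0$ leads to state $z_{t+1}$. Every other transition without a jump leads to $\mathsf{dead}$.

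The ordinary observation is $1$ if the previous observation was a jump, and $0$ otherwise. The reward is $\beta^{H-t}\mathbf 1\{a=x\}$ if the previous observation was a jump or if $t=H$. It is zero otherwise.

Backward induction gives

$$Q^\star(h,a)=d_t+\beta^{H-t}\mathbf 1\{a=x(h)\}$$

for constants $d_t$. Indeed, the second term is either paid at once or carried to the next step with probability $\beta$. So $x$ is $0$-value-sufficient.

Consider a history of positive probability that contains a jump. Its state is named by its last observation if that is a jump, and is $\mathsf{dead}$ otherwise. The answers there do not depend on $z$. On a history without jumps, a nonzero reward requires all $H$ actions to equal $z$. Lemma 2 applies with $\eta=0$ and gives $\mathbb E\,\mathrm{err}\ge1/4$.

Time $t$ is reached without jumps with probability $\beta^{t-1}$, and a first mistake there costs $\beta^{H-t}$. By (4), the loss is at least $\mathrm{err}/2$. ∎

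**Proof of Theorem 5.**

*Construction.* The states are $\mathsf{on}$, $\mathsf{off}$ and $\mathsf{dead}$, and the initial state is $\mathsf{on}$. There are $m$ rounds, each consisting of $L$ lock steps and one payout step. Without a jump, $x$ evolves as follows.

- At lock step $k$, an action other than $z_k$ changes $\mathsf{on}$ to $\mathsf{off}$. Nothing else changes.
- At a payout step, $\mathsf{off}$ becomes $\mathsf{on}$ on observation $0$ and $\mathsf{dead}$ on observation $1$. The other two states are unchanged.

Lock steps have reward zero and ordinary observation $0$. A round is *marked* if a jump has been observed since the previous payout action, or since the start in the first round. The state $x$ does not record this.

The payout step of round $\ell$ is *paid* if the state is $\mathsf{on}$, or if the state is $\mathsf{off}$ and the round is marked. The second case is the buy-out. A paid step has reward $P_\ell$, and its ordinary observation is $1$ with probability $q$. An unpaid step has reward zero and ordinary observation $0$. Here we take

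$$q=1,\qquad P_\ell=(2\beta^{L+1})^{1-\ell}\le1.$$

After round $m$, one final step gives a Bernoulli reward of mean $P_m/\beta\le2^{2-m}$ in state $\mathsf{on}$, and zero otherwise. Later rewards are zero. From the final step onward, the ordinary observation is $0$ and only jumps change the state.

*Value sufficiency.* First omit the buy-out, so that $\mathsf{off}$ is always unpaid. The process is then an MDP on $x$. Let $\tilde Q$ be its optimal action-value function.

Jumps contribute equally to the values of all states. At payout $\ell$, state $\mathsf{on}$ is worth $P_\ell$ more than $\mathsf{off}$. So following the key is optimal, and a mistake in state $\mathsf{on}$ at lock step $k$ costs $\beta^{L+1-k}P_\ell$.

Let $G_\ell$ be the value of $\mathsf{on}$ minus that of $\mathsf{dead}$ at the start of round $\ell$. Then

$$G_\ell=\beta^L(P_\ell+\beta G_{\ell+1}).\tag{5}$$

Starting from $\beta G_{m+1}=P_m$, induction gives

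$$P_\ell=q\beta G_{\ell+1}\quad\text{for every }\ell.\tag{6}$$

A buy-out adds $P_\ell$ to the reward and removes $q\beta G_{\ell+1}$ from the continuation value. By (6) these cancel. Hence $\tilde Q(x(h),a)$ also solves the Bellman equations of the NMDP with buy-outs, and it equals $Q^\star(h,a)$.

*Hiding the key.* Answers at lock steps do not depend on $z$. In a marked round, the payout is paid exactly when the last jump named $\mathsf{on}$ or $\mathsf{off}$. This does not depend on $z$ either. In an unmarked round, it can be paid only if that round's $L$ actions equal $z$. These statements hold at every history, including those of probability zero.

Let the reference simulator never pay an unmarked round and never give the final reward. Lemma 2 applies with $\eta=2^{2-m}$, and yields $\mathbb E\,\mathrm{err}\ge1/4$.

Now apply (4) to the first round. Lock step $k$ is reached without jumps with probability $\beta^{k-1}$, and a first mistake there costs $\beta^{L+1-k}$. Therefore

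$$J^\star-J(\pi)\ge\beta^L\,\mathrm{err}(\pi,z)\ge\tfrac12\,\mathrm{err}(\pi,z).\tag{7}$$

This proves (a).

For (b), delete the final reward. Every value decreases by between $0$ and $2^{2-m}$, so $x$ is $2^{2-m}$-value-sufficient. Lemma 2 now applies with $\eta=0$. The expected loss is at least $1/8-2^{2-m}\ge1/16$. Multiplying all rewards by $\zeta\,2^{m-2}\le1$ gives the claim. ∎

## Appendix B. Results related to infinite-horizon discounted NMDPs

**Proof of Theorem 6(a).** Drop the time index in Algorithm 1, and start the policy in the state anchored at the empty history. To obtain $G_j$, draw $T\ge0$ with $\mathbb P(T=s)=(1-\gamma)\gamma^s$, and return $H$ times the reward received after $T$ steps of the rollout. This estimate is unbiased, lies in $[0,H]$, and takes $H$ calls in expectation. Use $R+\gamma\sum_j\nu(j\mid i,a,O)G_j$ as the gain for $\phi$.

Values from equivalent histories still differ by at most $H\zeta$. Identity (2) holds with a factor $\gamma$ on its last two lines. Let $D$ be the largest expected average loss over the anchors. The same regret bound gives

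$$D\le H\sqrt{\Gamma/K}+2H\zeta+\gamma D,$$

which is the claim. ∎

**Proof of Theorem 6(b).** Run the main loop of Algorithm 2 in Setting I for $m=\lceil H\log(1/\kappa)\rceil$ levels. Use discounted backups and the same anchors at every level.

The proof of Theorem 2 produces functions $\bar Q_1,\dots,\bar Q_m$ of $x(h)$, each within $10n\kappa$ of the backup of the next. Hence

$$\|\bar Q_1-Q^\star\|\le10nH\kappa+\gamma^mH\le11nH\kappa.$$

That proof also shows that Match at level $1$ evaluates $\bar Q_1(g)$ exactly at any requested history $g$. We include the polynomially many requests below in the union bound.

It remains to represent $\bar Q_1$ by a stationary machine, which we do as in Angluin (1981). Start with $W=\{\emptyset\}$. Call $g$ and $g'$ *alike* if $\bar Q_1(gw)=\bar Q_1(g'w)$ for all $w\in W$. Whenever two anchors are alike but their extensions by some $\sigma$ differ at some $w\in W$, add $\sigma w$ to $W$. Each addition splits a class of anchors. Equivalent anchors are never split, so there are fewer than $n$ additions.

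Take the final classes as states. On $\sigma$, move from the class of $h^i$ to the class of anchors alike to $h^i\sigma$. That class exists by (1), and the stopping condition makes the transition well defined.

By induction on its length, each history $h$ leads to the class containing the anchors equivalent to $h$. The machine therefore computes $\bar Q_1$ with at most $n$ states. Its greedy policy has loss at most $2H\|\bar Q_1-Q^\star\|\le22nH^2\kappa$. ∎

**Proof of Theorem 6(c).** Use the construction of Theorem 5 with infinitely many rounds, and set

$$L+1=\lfloor H/4\rfloor,\quad\lambda=1/H,\quad\beta=\gamma(1-\lambda),\quad P_\ell=1,\quad q=\frac{1-\beta^{L+1}}{\beta^{L+1}}.$$

Since $\beta^{L+1}\ge1-2(L+1)/H\ge1/2$, we have $q\le1$.

Add the position within the round to the agent state. This makes $x$ stationary, with $3(L+1)\le H$ states. Let $\mu$ play uniformly random actions for a uniformly random number of steps in $[L+1]$. Every state then has probability at least $\lambda/(3(L+1))\ge H^{-2}$.

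Equation (5) becomes $G=\beta^L(1+\beta G)$. Thus $q\beta G=1$, which is (6). By uniqueness of the bounded solution of the Bellman equations, $x$ is $0$-value-sufficient.

There is no final reward, so Lemma 2 applies with $\eta=0$. With at most $2^L/4=2^{\lfloor H/4\rfloor-3}$ calls, it gives $\mathbb E\,\mathrm{err}\ge1/4$. Inequality (7) still holds, because $\beta$ now includes the discount factor. The expected loss is at least $1/8$. ∎
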